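\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,bm}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip\noindent{\bf Keywords:} #1}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\bsquare}{\hfill\hbox{\rule{6pt}{6pt}}}
\newcommand{\bfx}{{\bf x}}
\newcommand{\bfe}{{\bf e}}
\newcommand{\bff}{{\bf f}}
\newcommand{\bfd}{{\bf d}}
\newcommand{\bfu}{{\bf u}}
\newcommand{\bfn}{{\bf n}}
\newcommand{\bft}{{\bf t}}
\newcommand{\bth}{{\bm\theta}}
\newcommand{\A}{{\bf A}}
\newcommand{\B}{{\bf B}}
\newcommand{\I}{{\bf I}}
\newcommand{\bLambda}{{\bm\Lambda}}
\newcommand{\E}{{\rm E}}
\newcommand{\ii}{{\rm i}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\mainmatter

\title{Estimation of causal orders in a linear non-Gaussian acyclic model:\\
the sample size needed for robustness against latent confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}
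\titlerunning{Sample size for causal orders in LiNGAM with latent confounders}
\institute{}
\maketitle

\begin{abstract}
We consider how much data is needed to learn causal orders in the linear
non-Gaussian acyclic model (LiNGAM) when latent confounders may be present.
Tashiro, Shimizu, Hyv\"arinen and Washio showed that, given an infinite sample,
independence of regressors and residuals characterizes unconfounded exogenous
and sink variables.
In this paper, we prove finite-sample versions of both characterizations with
the optimal exponent.
If the external influences of $p$ variables are at distance at least $\gamma$
from Gaussianity, then at a fixed tolerance
$\exp(\gamma^{-2-o(1)})\log p$ observations suffice.
The bound is uniform in the number of confounders and needs neither
faithfulness nor moments beyond the second.
We also show that every method needs $\exp(c\gamma^{-2})$ observations, already
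for two variables and one confounder.
\keywords{Causal discovery, non-Gaussianity, latent confounders, sample
complexity, Darmois-Skitovitch theorem}
\end{abstract}

\section{Introduction}
Non-Gaussianity makes the causal ordering of a linear acyclic model identifiable
from observational data \cite{Shimizu06}.
A standard way to exploit it is to test whether regressors are independent of
their residuals \cite{Shimizu11}.
Tashiro et al.\ \cite{Tashiro12} proved that this principle remains correct in
the presence of latent confounders, provided that the sample is infinite.

With a finite sample, however, one must know \emph{how much} dependence a wrong
ordering leaves behind.
Confounders can cancel this dependence, and an analyst knows neither their number
nor their distributions.
Thus, in this paper, we bound the cancellation that any collection of confounders
can produce.
The bound gives finite-sample versions of the results of \cite{Tashiro12}.
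A single confounder attains its exponent, so at this level of precision
arbitrarily many heavy-tailed confounders do no more harm than one.

Section~\ref{sec:back} recalls the model and earlier work.
Section~\ref{sec:est} states the dependence bound and the resulting guarantees.
Section~\ref{sec:low} gives the lower bound, and Section~\ref{sec:conc}
concludes.

\section{Background: LiNGAM with latent confounders}\label{sec:back}
The latent variable LiNGAM \cite{Hoyer08} for $\bfx=(x_1,\dots,x_p)^T$ is
\begin{equation}\label{eq:model}
\bfx=\B\bfx+\bLambda\bff+\bfe .
\end{equation}
The non-zero entries $b_{ij}$ of $\B$ are the edges $x_j\to x_i$ of an acyclic
graph.
The external influences $e_i$ and the latent confounders $f_1,\dots,f_q$ are
mutually independent, with zero means and finite positive variances.
We take ${\rm var}(f_l)=1$.
Every column of $\bLambda=(\lambda_{il})$ has at least two non-zero entries.
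We permit $q=\infty$, with $\sum_l\lambda_{il}^2<\infty$.
The entry $A_{hi}$ of $\A=(\I-\B)^{-1}$ is the total effect of $x_i$ on $x_h$.
For $i\notin S$, the effects on $x_i$ of a joint intervention on $\bfx_S$ form
the vector $\bth=\bth(i,S)$ given by $\bth^T=\A_{iS}(\A_{SS})^{-1}$.

Following \cite{Tashiro12}, a variable with no latent parent is called
\emph{exogenous} if it also has no observed parent, and a \emph{sink} if it also
has no child.
Suppose that $q<\infty$, all $e_i$ and $f_l$ are non-Gaussian, and the model is
faithful.
Lemma~1 of \cite{Tashiro12} says that $x_j$ is exogenous exactly when it is
independent of the residual of every other variable regressed on it.
Lemma~2 there says that $x_j$ is a sink exactly when the other variables are
independent of the residual of $x_j$ regressed on them.

Later work extended residual tests to larger classes of graphs
\cite{Tashiro14,Maeda20,Wang23}.
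Confounded variables can also be treated by overcomplete independent component
analysis \cite{Saleh20,Dai26} or by higher-order cumulants
\cite{Schkoda24,Cai26}.
These results concern identifiability or asymptotic correctness.
As far as we know, none gives a sample size that is valid for all numbers and
distributions of confounders.
In fact, Genin \cite{Genin21} showed that without further restrictions no
consistent method controls orientation errors at finite sample sizes, even under
faithfulness.

Residual tests rest on the Darmois-Skitovitch (D-S) theorem
\cite{Darmois53,Skitovich54}: two linear forms in finitely many independent
variables are dependent if they share a non-Gaussian summand.
Gabovich \cite{Gabovich81} gave stability estimates for a fixed number of
summands.
Ibragimov \cite{Ibragimov13}, extending work of Ramachandran, treated exact
independence of infinite forms under a boundedness condition on the ratios of
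the coefficients.
We need a rate that depends on neither the number of summands nor these ratios.

\section{A hybrid estimation approach for finite samples}\label{sec:est}
We first give a quantitative D-S theorem, then a test, and finally an ordering
algorithm.
Write $\varphi$ for characteristic functions.
We measure non-Gaussianity and dependence by
\begin{align*}
\nu(s)&=\inf_{g}\ \sup_{t\in\mathbb R}\frac{|\varphi_s(t)-\varphi_g(t)|}{1+|t|^3},\\
D(y_1,y_2)&=\sup_{|u|,|v|\le1}
|\varphi_{y_1,y_2}(u,v)-\varphi_{y_1}(u)\varphi_{y_2}(v)|,
\end{align*}
where $g$ ranges over all Gaussian variables, including constants.
These form a weakly closed family, so $\nu(s)>0$ for every non-Gaussian $s$.

\begin{thm}\label{thm:ds}
For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending on
$\varepsilon$ only, with the following property.
Let $s_1,s_2,\dots$ be finitely or countably many independent variables with zero
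means and unit variances.
Let $y_1=\sum_k a_ks_k$ and $y_2=\sum_k a'_ks_k$ have variances at most one.
Then, for every $k$ with $\Gamma_k:=|a_ka'_k|^{3/2}\nu(s_k)>0$,
\[
D(y_1,y_2)\ \ge\ \exp\bigl(-C_\varepsilon\Gamma_k^{-2-\varepsilon}\bigr).
\]
\end{thm}

The exponent $2$ is the one in Sapogov's sharp stability estimate for Cram\'er's
theorem on sums of two variables (see \cite{Linnik77}).

Now fix $0<\gamma\le1$ and $0<\eta\le1/2$, and assume:
\begin{itemize}
\item[(A1)] $\nu(e_i/{\rm sd}(e_i))\ge\gamma$ for all $i$.
\item[(A2)] ${\rm var}(x_i)\le1$ and ${\rm sd}(e_i)\ge\eta$ for all $i$, and all
row and column sums of $(\I-|\B|)^{-1}$ are at most $1/\eta$, where
$|\B|=(|b_{ij}|)$.
\end{itemize}
After rescaling, every model with non-Gaussian $e_i$ satisfies (A1) and (A2) for
some $\gamma$ and all small $\eta$.
The confounders may be Gaussian or not, and faithfulness is not assumed.

Put $D_0=\exp\{-C_\varepsilon(\eta^{15}\gamma)^{-2-\varepsilon}\}$.
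Given $n$ independent observations, clip every coordinate to
$[-48/D_0,48/D_0]$.
Let $\widehat D$ be $D$ computed from the empirical distribution of the clipped
data.
For $i\notin S$ define
\[
\widehat T(i,S,\bfd)=\max_{h\in S}
\widehat D\Bigl(x_h,\ \frac{\eta}{2}(x_i-\bfd^T\bfx_S)\Bigr),
\]
an empty maximum being zero.
Let $\widehat\bfd$ minimize $\widehat T$ over $\|\bfd\|_1\le1/\eta$.
We \emph{accept} $(i,S)$ if the minimum is at most $D_0/2$.
Minimization replaces least squares because covariances cannot be estimated
uniformly from a variance bound alone.

\begin{thm}\label{thm:test}
Assume (A1) and (A2), let $0<\alpha<1$, and let
\begin{equation}\label{eq:n}
n\ \ge\ C\exp\{4C_\varepsilon(\eta^{15}\gamma)^{-2-\varepsilon}\}\,
\log(2p/\alpha),
\end{equation}
where $C$ is an absolute constant.
With probability at least $1-\alpha$, the following hold for all $(i,S)$
simultaneously.
\begin{itemize}
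\item[i)] If $x_i-\bth^T\bfx_S$ is independent of each $x_h$, $h\in S$, then
$(i,S)$ is accepted.
\item[ii)] If $(i,S)$ is accepted, then $|A_{hi}|\le\eta^5$ for all $h\in S$, and
$\|\widehat\bfd-\bth\|_\infty\le\eta^5$.
\end{itemize}
\end{thm}

Part ii) certifies both an ordering and the estimated effects; a population
certificate for effects was studied in \cite{Entner12}.
Since all sets $S$ are covered at once, they may be chosen adaptively, for
instance by a search over subsets as in \cite{Tashiro14}.
With this test, the hybrid scheme of \cite{Tashiro12} takes the following form.
\begin{enumerate}
\item Start with empty lists $K_{head}$ and $K_{tail}$, and let
$U=\{1,\dots,p\}$.
\item Call $j\notin K_{head}$ admissible if $(i,K_{head}\cup\{j\})$ is accepted
for every $i\notin K_{head}\cup\{j\}$.
While an admissible $j$ exists, add one at the end of $K_{head}$.
\item Call $j\notin K_{head}\cup K_{tail}$ admissible if
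$(j,U\setminus(K_{tail}\cup\{j\}))$ is accepted.
While an admissible $j$ exists, add one at the front of $K_{tail}$.
\item Report the partial ordering with $K_{head}$ first, the unlisted variables
unordered in the middle, and $K_{tail}$ last.
\end{enumerate}

Exact decisions require that non-zero effects are not arbitrarily weak.
We call a model \emph{separated} if every non-zero $b_{ij}$ has
$|b_{ij}|\ge\eta$, and every confounded $x_j$ has at least one latent parent
$f_l$ with
\[
\nu(f_l)\ge\gamma,\quad |\lambda_{jl}|\ge\eta,\quad
\max_{i\ne j}|\lambda_{il}|\ge\eta,\quad \sum\nolimits_i|\lambda_{il}|\le1/\eta .
\]
All other confounders remain arbitrary.

\begin{thm}\label{thm:alg}
Under the assumptions of Theorem~\ref{thm:test}, the following hold with
probability at least $1-\alpha$.
\begin{itemize}
\item[i)] Whenever $x_h$ is reported before $x_i$, we have $|A_{hi}|\le\eta^5$.
\item[ii)] Let the model be separated.
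Then $j$ is admissible in Step~2 if and only if $x_j$ has no latent parent and
all its parents are in $K_{head}$.
It is admissible in Step~3 if and only if $x_j$ has no latent parent and all its
children are in $K_{tail}$.
The same holds when either criterion is applied with both lists empty.
\end{itemize}
\end{thm}

With empty lists, part ii) gives the two characterizations of \cite{Tashiro12} at
the sample size (\ref{eq:n}).
All proofs are in the appendix.

\section{A lower bound from artificial models}\label{sec:low}
We compare two models with opposite causal orders, built from independent
$s_1,\dots,s_5$:
\begin{align*}
\text{Model 0:}&\quad x_2=\tfrac12s_2, & x_1&=x_2+\tfrac12s_1;\\
\text{Model 1:}&\quad x_1=\tfrac12s_4+\tfrac12s_3, &
x_2&=\tfrac13x_1+\tfrac16s_4+\tfrac13s_5 .
\end{align*}
In Model~0, $x_2$ is exogenous and $x_1$ is a sink.
In Model~1 both statements are false, and $s_4$ is the only confounder.

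\begin{thm}\label{thm:low}
There is an absolute $c>0$ such that, for all small $\gamma$, one can choose
continuous distributions of $s_1,\dots,s_5$ with the following properties.
Both models are separated and satisfy (A1) and (A2) with $\eta=1/10$.
Every test between them based on $n$ observations has error probabilities whose
sum is at least $1-n\exp(-c\gamma^{-2})$.
\end{thm}

Let $n^*(\gamma)$ be the least sample size at which some method decides whether a
given variable is exogenous, with error probability at most $1/4$, in all
separated two-variable models satisfying (A1) and (A2) with $\eta=1/10$.
Theorems~\ref{thm:alg} and~\ref{thm:low} give
\[
\lim_{\gamma\to0}\frac{\log\log n^*(\gamma)}{\log(1/\gamma)}=2 .
\]
The limit is the same for sinks.
It is also the same whether we allow at most one confounder or infinitely many.

\section{Conclusions}\label{sec:conc}
We proved finite-sample characterizations of exogenous and sink variables that
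are uniform over latent confounders, and determined the exponent of the required
sample size.
The results concern statistical rather than computational cost: the constants
are large, the power of $\eta$ is not optimized, and the minimization over $\bfd$
is not convex.
It remains to determine the factor $\gamma^{-o(1)}$ in the exponent and to find
an efficient test with the same guarantee.

\section*{Appendix: Proofs of the theorems}
We use four classical facts.
\begin{itemize}
\item \emph{Carath\'eodory's inequality.}
If $f(t)=\sum_{n\ge1}f_nt^n$ is analytic and $\re f\le b$ on $|t|\le r$, then
$|f_n|r^n\le2b$.
\item \emph{Harnack's inequality.}
A non-negative harmonic function on a disc of radius $r$, evaluated at distance
$d$ from the boundary, is at most $2r/d$ times its value at the center.
\item \emph{Hermite's remainder bound.}
Let $f$ be analytic with $|f|\le b$ on a closed disc, and interpolate it at $m$
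distinct nodes within a quarter of the radius from the center.
By Hermite's contour formula, the error at the center is at most $3^{-m}b$.
\item \emph{Symmetrization.}
If $\xi$ has median zero and $\xi'$ is an independent copy, then
$\Pr(|\xi|>t)\le2\Pr(|\xi-\xi'|>t)$.
\end{itemize}
By its definition, $\nu$ is invariant under shifts and satisfies
$\nu(\lambda s)\ge\min(1,\lambda^3)\nu(s)$ for $\lambda>0$.

Obtaining moments from positivity, and bounding the factors of a generating
function, are ideas from the decomposition theory of probability laws
\cite{Linnik77}.
So is the ridge inequality $|\E e^{tY}|\le\E e^{Y\re t}$.
Step~4 below is a form of Marcinkiewicz's argument, of which quantitative
versions appear in \cite{Michelen19,Eremenko21}.

Until the end of the proof of Theorem~\ref{thm:ds}, $n$ denotes an order rather
than a sample size, and $\kappa_n$ is the $n$th cumulant.
We fix $0<\tau<1/10$, let $M$ be an even integer that is sufficiently large
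\emph{in terms of $\tau$ only}, and put $H=M^{1-\tau}$.

\begin{lem}\label{lem:fact}
Let $Y$ be a finite sum of independent bounded symmetric variables $Y_k$.
Let $K(t)=\sum_{n\le M}c_nt^n$ with $c_n=\kappa_n(Y)/n!$.
Let $P$ be the Taylor polynomial of degree $M$ of $\E e^{tY}$, and put
$\ell(x)=2+\log P(x)$ for real $x$.
Suppose that $\sum_{n\le M}|c_n|r^n\le b$ with $1\le b\le H$, and that
$M^{-\tau/2}\le\delta\le1$. Then:
\begin{itemize}
\item[i)] $\sum_k\sum_{n\le M}|\kappa_n(Y_k)|(re^{-2\delta})^n/n!\le4b/\delta$.
\item[ii)] $\re K(t)\le\ell(\re t)\le K(\re t)+3$ for complex $t$ with
$|t|\le re^{-\delta}$.
\end{itemize}
\end{lem}
Note that $\ell$ is even, at least $2$, and non-decreasing on $[0,\infty)$.

\subsubsection*{Proof of Lemma~\ref{lem:fact}}
i) Let $P_k$ be the Taylor polynomial of degree $M$ of $\E e^{tY_k}$, and let
$Q=\prod_kP_k=\sum_nQ_nt^n$.
All these polynomials have non-negative coefficients.
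The functions $P$, $Q$ and $e^K$ agree up to order $M$, so $P(r)\le e^b$.

For $n>M$, $Q_n$ is a sum over multi-indices $(n_k)$ with $n_k\le M$ and total
$n$.
Split such an index greedily into consecutive blocks of total at most $M$.
Two adjacent blocks have total above $M$, so there are at most $3n/M$ blocks.
The blocks determine the index, and its weight is the product of their weights.
Hence $Q_nr^n\le P(r)^{3n/M}\le e^{3bn/M}$.
The coefficients of $e^K$ obey the same bound by Cauchy's inequality.
Thus, for $|t|\le R:=re^{-\delta}$,
\begin{equation}\label{eq:close}
|Q(t)-e^{K(t)}|,\ |P(t)-e^{K(t)}|\ \le\ 2\sum_{n>M}e^{-\delta n/2}
\ \le\ \tfrac12e^{-b}\ \le\ \tfrac12|e^{K(t)}| .
\end{equation}
So no $P_k$ vanishes on this disc, and $\log Q(R)\le2b$.
Since $|P_k(t)|\le P_k(R)$ there, Carath\'eodory's inequality gives
$|\kappa_n(Y_k)|R^n/n!\le2\log P_k(R)$ for $n\le M$.
Sum over $k$, multiply by $e^{-\delta n}$, and sum over $n$.

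ii) Let $C_M$ be the Taylor polynomial of degree $M$ of $\cosh$.
If $|u|\le M/6$, then $|C_M(u)-\cosh u|\le2^{-M}$, and hence
$|C_M(u)|\le C_M(\re u)+1$.
If $|u|>M/6$, a largest term of $C_M(|u|)$ has degree at least $M/7$, and hence
$|C_M(u)|\le Me^{-\delta M/7}C_M(e^\delta|u|)$.
Put $u=tY$ and take expectations:
\[
|P(t)|\le P(\re t)+1+Me^{-\delta M/7}e^{b}\le3P(\re t).
\]
Both inequalities now follow from (\ref{eq:close}). \bsquare

\subsubsection*{Proof of Theorem~\ref{thm:ds}}
Write $D=D(y_1,y_2)$. We show that, for an absolute constant $C$,
\begin{equation}\label{eq:goal}
D\le\exp(-M\log^4M)\quad\Longrightarrow\quad
\Gamma_k\le CM^{-1/2+2\tau}\ \text{ for all }k .
\end{equation}
This suffices.
Indeed, $\Gamma_k\le2$, and the least permitted $M$ for which the conclusion
fails is $O_\tau(\Gamma_k^{-2/(1-4\tau)})$.
For that $M$ the premise fails, and we choose $\tau$ with
$2/(1-4\tau)<2+\varepsilon$.

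Assume the premise and omit indices with $a_k=a'_k=0$.
Let $c_0>0$ be a small absolute constant and $c_*=\sqrt{c_0}/2$.
Write $(a_k,a'_k)=\rho_k\bfn_k$ with $\rho_k>0$ and $\|\bfn_k\|=1$, and put
\[
\omega_k=|a_ka'_k|/\rho_k^2,\quad w_k=\omega_k^{1/8},\quad
\xi_k=c_*\rho_k(s_k-{\rm med}\,s_k),\quad z_k=\xi_k-\xi'_k,
\]
where the $\xi_k'$ are independent copies.
The variances $v_k=\E z_k^2$ have sum at most $c_0$.
Let $g_k(t)=1-\E\cos(tz_k)$ and $\psi_k=\log(1-g_k)$.
On $[-1,1]$ we have $0\le g_k\le v_k/2$, $|\psi_k|\le v_k$ and
$|\psi_k'|\le2v_k$.
Let $\Delta_hf(t)=f(t+h/2)-f(t-h/2)$.

Steps 1--3 turn near independence into equations for the cumulants of truncated
variables.
Steps 4 and 5 show that these equations control each summand up to radius
$M^{1/2-\tau}$.
Step 6 deduces (\ref{eq:goal}).

\medskip\noindent\emph{Step 1: Difference equations.}
Let $N$ be the least multiple of $16$ with $N\ge M\log^2M$.
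We claim that, for even $n\le N$, even $j$ with $2\le j\le n/2$, and
$M^{-13}\le h\le M^{-12}$,
\begin{equation}\label{eq:diff}
\Bigl|\sum\nolimits_k\omega_k^j\,h^{-n}\Delta_h^n\psi_k(0)\Bigr|\le e^{-N}.
\end{equation}
On the unit disc of $\mathbb R^2$ put
$F(\bfu)=\sum_k\psi_k(\bfn_k^T\bfu)=\log|\varphi_{y_1,y_2}(c_*\bfu)|^2$.
Since $|F|\le c_0$, the function $F_0(\bfu)=F(\bfu)-F(u_1,0)-F(0,u_2)$ satisfies
$|F_0|\le4D$.
Extend $F_0$ by zero outside the disc.

Let $\mu_h$ be the law of the first two coordinates of a uniform point on the
sphere of radius $h/2$ in $\mathbb R^3$.
Its projection on any line is uniform on $[-h/2,h/2]$, and its Fourier transform
at $\bft$ is $\sin(h\|\bft\|/2)/(h\|\bft\|/2)$.
Define, in the sense of distributions,
\[
\mathcal Tf=(h/2)^n(\partial_1\partial_2)^j
(\partial_1^2+\partial_2^2)^{n/2-j}(f*\mu_h^{*n}).
\]
Its Fourier multiplier has modulus at most one.
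For a unit vector $\bfn=(n_1,n_2)$, it maps $f(\bfn^T\bfu)$ to
$2^{-n}(n_1n_2)^j(\Delta_h^nf)(\bfn^T\bfu)$.
In particular it annihilates functions of one coordinate.
As $nh\le1$, on $\|\bfu\|<1/2$ we obtain
\[
\mathcal TF_0(\bfu)=2^{-n}\sum\nolimits_k\omega_k^j
(\Delta_h^n\psi_k)(\bfn_k^T\bfu).
\]
This function is $1$-Lipschitz, is bounded by one, and has $L^2$ norm at most
$4\sqrt\pi D$ by Plancherel's theorem.
If its absolute value at the origin is $a$, its absolute value is at least $a/2$
on the disc of radius $a/2$.
Hence $a\le4\sqrt D$.
Since $4(2M^{13})^N\sqrt D\le e^{-N}$, (\ref{eq:diff}) follows.

\medskip\noindent\emph{Step 2: A tail bound.}
Fix $h$ as in Step~1 and let $d_k=w_k|2\sin(hz_k/2)|/h\le|z_k|$.
For $R\ge1$ put
\[
U_k=\sum_{n=1}^N\frac{\E(d_k/R)^n}{n!},\qquad
V_k=\sum_{n\in\mathcal N}\frac{\E(d_k/R)^n}{n!},\qquad V=\sum_kV_k,
\]
where $\mathcal N=\{16,32,\dots,N\}$.
Since $\E d_k^n\le(2/h)^{n-2}v_k$ for $n\ge2$, $V$ is finite, is continuous in
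$R$, and tends to zero as $R\to\infty$.
For $x\ge0$,
\begin{equation}\label{eq:sixteen}
\sum_{n=2}^Nx^n/n!\ \le\ x^2+C\sum_{n\in\mathcal N}x^n/n! .
\end{equation}
This is clear for $x\le1$.
For $x>1$, each term is at most an absolute constant times the term of the
preceding or the following element of $\mathcal N$.
Thus $U_k\le\sqrt{v_k}+v_k+CV_k$.

For $n\in\mathcal N$ we have $-(w_k/h)^n\Delta_h^ng_k(0)=\E d_k^n$.
For every $n\ge1$ and real $t$ we have
$(w_k/h)^n|\Delta_h^ng_k(t)|\le\E d_k^n$.
The discrete Leibniz rule writes $\Delta_h^n(g_k^m)(0)/n!$ as the sum, over
$n_1+\dots+n_m=n$, of products $\prod_i\Delta_h^{n_i}g_k(t_i)/n_i!$ with
$|t_i|\le nh/2$.
Factors with $n_i=0$ are at most $v_k$. Therefore
\[
\sum_{n\in\mathcal N}\Bigl(\frac{w_k}{hR}\Bigr)^n
\frac{|\Delta_h^n(g_k^m)(0)|}{n!}\le(v_k+U_k)^m .
\]
Insert $\psi_k=-g_k-\sum_{m\ge2}g_k^m/m$ in (\ref{eq:diff}) with $j=n/8$, divide
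by $n!R^n$, and sum over $n\in\mathcal N$.
If $V$ is below a small absolute constant $c_1$, then all $v_k+U_k\le1/2$, and we
get
\[
V\le e^{-N}+\sum\nolimits_k(v_k+U_k)^2\le C_1(c_0+V^2)
\]
with $C_1$ absolute.
For small $c_0$ this excludes the value $V=2C_1c_0$.
By continuity from $R=\infty$, we have $V<2C_1c_0$ at $R=1$.
By (\ref{eq:sixteen}), $\sum_k\sum_{n=2}^N\E d_k^n/n!\le1/12$ if $c_0$ is small.

Now take $h$ uniform on $[h_0,2h_0]$, where $h_0=M^{-13}$.
For each real $z$, the inequality $|2\sin(hz/2)|/h\ge\frac14\min(|z|,1/h_0)$ has
probability at least $1/3$.
Indeed, it always holds if $h_0|z|\le\pi/2$.
Otherwise $h|z|/2$ ranges over an interval longer than $\pi/4$, on at least a
third of which $|\sin|\ge1/4$.
Averaging over $h$ gives
\begin{equation}\label{eq:mom}
\sum_k\sum_{n=2}^N\frac1{n!}\,
\E\Bigl(\frac{w_k}{4}\min(|z_k|,M^{13})\Bigr)^n\le\frac14 .
\end{equation}

\medskip\noindent\emph{Step 3: Cumulant equations.}
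Call $k$ central if $\omega_k\ge M^{-80}$.
Other indices have $|a_ka_k'|\le2M^{-80}$ and satisfy (\ref{eq:goal}) trivially.
For central $k$, let $\tilde\xi_k=\xi_k{\bf 1}(w_k|\xi_k|\le12N)$, define
$\tilde\xi'_k$ likewise, and put $\tilde z_k=\tilde\xi_k-\tilde\xi'_k$.
Then $|\tilde z_k|\le M^2/w_k\le M^{12}$.
Also $\E\tilde z_k^2\le2\E\xi_k^2\le2v_k$, because a median lies within one
standard deviation of the mean.
Let $\pi_k$ be the probability that $\xi_k$ or $\xi'_k$ is altered.
Symmetrization and the term $n=N$ of (\ref{eq:mom}) give
\begin{equation}\label{eq:pi}
\sum_{k\ \rm central}\pi_k\le4\,N!\,(3N)^{-N}\le4\cdot3^{-N}.
\end{equation}

Let $\tilde\psi_k(t)=\log\E\cos(t\tilde z_k)$.
For complex $t$ with $|t|\le1$ and $|{\rm Im}\,t|\le w_k/M^2$ we have
$|1-\cos(t\tilde z_k)|\le\tilde z_k^2$.
So $\tilde\psi_k$ is analytic there and $|\tilde\psi_k|\le4v_k$.
On $[-1,1]$ we also have $|\tilde\psi_k-\psi_k|\le4\pi_k$.

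Fix an even $n\le M$ and an even $j\in[n/4,n/2]$, and let
$\Psi=\sum_{k\ \rm central}\omega_k^j\tilde\psi_k$.
Since $\omega_k^j\le w_k^{2n}$, Cauchy's inequality gives
$|\Psi^{(2n)}|\le(2n)!M^{4n}\le(4M^6)^n$ on $[-1/2,1/2]$.
Put $\chi(h)=\E\Psi^{(n)}(hZ)$, where $Z$ is a sum of $n$ independent uniform
variables on $[-1/2,1/2]$.
For $h>0$ we have $\chi(h)=h^{-n}\Delta_h^n\Psi(0)$.
We apply (\ref{eq:diff}), bound the non-central terms directly, and use
(\ref{eq:pi}).
For $l=1,\dots,n$ this gives
\[
|\chi(lh_0)|\le e^{-N}+(2M^{13})^n\bigl(M^{-20n}+16\cdot3^{-N}\bigr).
\]
On the other hand,
\[
\Bigl|\sum_{l=0}^n(-1)^l\binom nl\chi(lh_0)\Bigr|
\le h_0^n\sup_{[0,nh_0]}|\chi^{(n)}|
\le(h_0n/2)^n(4M^6)^n\le(2M^{-6})^n .
\]
Hence $|\sum_{k\ \rm central}\omega_k^j\kappa_n(\tilde z_k)|=|\chi(0)|\le M^{-5n}$.

These finitely many series converge absolutely.
So we may keep only finitely many central indices, including any prescribed one,
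at the cost of replacing $M^{-5n}$ by $M^{-4n}$.
From now on $k$ ranges over this finite set. Define
\begin{gather*}
c_{n,k}=\kappa_n(\tilde z_k/4)/n!,\qquad
c_n(\beta)=\sum\nolimits_k\omega_k^{\beta n}c_{n,k},\\
W(\beta,r)=\sum\nolimits_k\sum\nolimits_{n\le M}\omega_k^{\beta n}|c_{n,k}|r^n .
\end{gather*}
Odd orders vanish.
Lemma~\ref{lem:fact} will be applied to $Y_k=\omega_k^\beta\tilde z_k/4$, for
which $c_n=c_n(\beta)$.
We have
\begin{gather}
|c_n(j/n)|\le M^{-4n}\qquad(n\le M,\ j\text{ even},\ n/4\le j\le n/2),
\label{eq:cum}\\
W(1/8,1)\le1.\label{eq:apriori}
\end{gather}
To see (\ref{eq:apriori}), let
$u_k=\sum_{n=2}^M\E(w_k\tilde z_k/4)^n/n!$.
By (\ref{eq:mom}) and (\ref{eq:pi}),
$\sum_ku_k\le1/4+4\cdot3^{-N}M^{2M}\le1/2$.
Expanding the logarithm of each moment series gives
$W(1/8,1)\le\sum_k\sum_{m\ge1}u_k^m/m\le1$.

\medskip\noindent\emph{Step 4: Rational values of $\beta$.}
Let $J=\lceil2000/\tau\rceil+1$, $\beta_i=1/4+i/(4J)$ for $0\le i\le J$, and
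$\delta=M^{-\tau/20}$.
We claim that for $\beta\in\{\beta_1,\dots,\beta_J\}$ and
$1\le r\le M^{1/2-\tau}$,
\begin{equation}\label{eq:rational}
W(\beta,r)\le H\quad\Longrightarrow\quad W(\beta,re^{-5\delta})\le HM^{-\tau/2}.
\end{equation}
In this step constants may depend on $J$.
Take $K$ and $\ell$ from Lemma~\ref{lem:fact}, and put $R=re^{-\delta}$.

If $8J$ divides $n$, then $\beta n$ is even.
So (\ref{eq:cum}) gives $|\sum_\zeta K(\zeta t)|\le1$ for $|t|\le r$, where
$\zeta$ runs over the $8J$th roots of unity.
The roots $\zeta=\pm1$ contribute $2K(t)$.
Let $\vartheta=\{1-\cos(\pi/(4J))\}/3$ and $0<s\le R$.
For $t$ in the disc $|t-(1-\vartheta)s|<\vartheta s$ and $\zeta\neq\pm1$, we have
$|\re\zeta t|\le(1-\vartheta)s$.
By Lemma~\ref{lem:fact}~ii), the harmonic function
$\re K+8J\ell((1-\vartheta)s)$ is therefore non-negative on this disc.
Harnack's inequality and Lemma~\ref{lem:fact}~ii) yield
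\begin{equation}\label{eq:harnack}
\ell(x)\le\frac{Cs}{s-x}\,\ell((1-\vartheta)s)
\qquad((1-\vartheta)s\le x<s\le R).
\end{equation}
Take $x=(1-\vartheta/2)s$ and iterate.
For some integer $m=m(J)\ge2$ we get
\begin{equation}\label{eq:doubling}
\ell(y)\le C(y/y')^m\ell(y')\qquad(0<y'\le y\le(1-\vartheta)R).
\end{equation}

We next improve this polynomial growth to quadratic growth.
Carath\'eodory's inequality on $|t|\le R/2$ and (\ref{eq:doubling}) give, for
$s\le R/4$,
\[
\sum_{n>m}|c_n|s^n\le4\ell(R/2)(2s/R)^{m+1}\le C(s/R)\,\ell(s).
\]
This is at most $\ell(s)/100$ for $s\le cR$, where $c>0$ is a constant.
Choose $s\in[c'R,cR]$ so that any two non-zero numbers $|c_n|s^n$ with $n\le m$
differ by a factor of at least $100m$.
This is possible for a constant $c'>0$, because each pair excludes an interval of
bounded length for $\log s$.
Let $\Theta=|c_{n_0}|s^{n_0}$ be the largest of these numbers, with $\Theta=0$
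and $n_0=2$ if all vanish.
From $\ell(s)\le K(s)+3$ we get $\ell(s)\le2\Theta+4$, and so
$\sum_{n\ne n_0}|c_n|s^n\le0.03\,\Theta+1$.

If $n_0=2$, then $\Theta\le s^2$ by (\ref{eq:apriori}).
If $n_0\ge4$, there is $t$ with $|t|=s$, $\arg t\in[\pi/4,3\pi/4]$ and
$c_{n_0}t^{n_0}=\Theta$.
The inequality $\re K(t)\le K(\re t)+3$ then gives
$\Theta\le\Theta/4+0.06\,\Theta+5$, so $\Theta\le8$.
In both cases $\ell(s)\le2s^2+20$.

By (\ref{eq:doubling}), $\ell((1-\vartheta)R)\le Cr^2$.
By (\ref{eq:harnack}) with $s=R$, $\ell(re^{-2\delta})\le Cr^2/\delta$.
Carath\'eodory's inequality now gives
$\sum_n|c_n|(re^{-3\delta})^n\le Cr^2/\delta^2\le H$.
Finally, Lemma~\ref{lem:fact}~i) gives
$W(\beta,re^{-5\delta})\le Cr^2/\delta^3$.
Since $r^2\le HM^{-\tau}$, this proves (\ref{eq:rational}).

\medskip\noindent\emph{Step 5: Interpolation in $\beta$.}
We claim that
\begin{equation}\label{eq:radius}
W(1/2,M^{1/2-\tau})\le H .
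\end{equation}
Suppose not, and define $X(\beta)$ on $[1/8,1/2]$ by $W(\beta,e^{X(\beta)})=H$.
The function $\log W(\beta,e^x)$ is jointly convex, decreasing in $\beta$ and
increasing in $x$.
So $X$ is concave and non-decreasing.
By (\ref{eq:apriori}) and our supposition, $0\le X\le(1/2-\tau)\log M$.
We show that the slope of $X$ drops by at least $\tau\log M/500$ near each
$\beta_i$, which is more than this range allows.

Fix $\beta=\beta_i$ with $i\ge1$, and put
\[
\sigma(d)=\{X(\beta)-5\delta-X(\beta-d)\}/d .
\]
For $\delta\le d\le1/(4J)$, let $x(\cdot)$ be the affine function with
$x(\beta)=X(\beta)-5\delta$ and $x(\beta-d)=X(\beta-d)$.
By (\ref{eq:rational}) and convexity,
\[
W(\beta',e^{x(\beta')})\le H':=HM^{-\tau/4}
\qquad(\beta-d/2\le\beta'\le\beta).
\]
Let $\bar\beta=\beta-d/4$.
For even $n\le M$, consider the entire function
\[
G(\lambda)=e^{nx(\lambda/n)}\sum\nolimits_k\omega_k^\lambda c_{n,k}.
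\]
It is bounded by $H'$ on the disc $|\lambda-n\bar\beta|\le nd/4$.
At least $\lfloor nd/16\rfloor$ even integers lie within $nd/16$ of the center,
and at each of them $|G|\le M^{-3n}$ by (\ref{eq:cum}).
By Lagrange's formula, the interpolating polynomial at these nodes has modulus at
most $n^nM^{-3n}\le M^{-2n}$ at the center.
Hermite's bound gives
\[
|c_n(\bar\beta)|e^{nx(\bar\beta)}
\le3^{-\lfloor nd/16\rfloor}H'+M^{-2n}\le4H'e^{-nd/16}.
\]
Hence $\sum_n|c_n(\bar\beta)|e^{n(x(\bar\beta)+d/32)}\le128H'/d\le H$.
Lemma~\ref{lem:fact}~i), with $d/128$ in place of $\delta$, gives
\[
W(\bar\beta,e^{x(\bar\beta)+d/64})\le2^{16}H'/d^2\le H .
\]
Thus $X(\bar\beta)\ge x(\bar\beta)+d/64$, that is,
\begin{equation}\label{eq:drop}
\sigma(d/4)\le\sigma(d)-1/16 .
\end{equation}

Let $\sigma_i$ be the secant slope of $X$ on $[\beta_{i-1},\beta_i]$, and let
$\sigma_{J+1}=0$.
Then $\sigma(1/(4J))\le\sigma_i$.
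Concavity and monotonicity give $\sigma(d)\ge\sigma_{i+1}-5$ for $d\ge\delta$.
Starting from $d=1/(4J)$, apply (\ref{eq:drop}) a total of
$I=\lfloor\log_4(1/(4J\delta))\rfloor$ times.
Since $320\log4<500$, for large $M$ we obtain
\[
\sigma_i-\sigma_{i+1}\ge I/16-5\ge\tau\log M/500 .
\]
Summing over $i$ gives $\sigma_1>4\log M$.
But $\sigma_1$ is at most the secant slope on $[1/8,1/4]$, which is below
$4\log M$.
This contradiction proves (\ref{eq:radius}).

\medskip\noindent\emph{Step 6: Removing the symmetrization.}
Fix $k$ and let $r=M^{1/2-\tau}$ and
$Y=\omega_k^{1/2}(\tilde\xi_k-\E\tilde\xi_k)/4$.
Let $Y'$ be an independent copy of $Y$, and let $K$ be the Taylor polynomial of
degree $M$ of $\log\E e^{t(Y-Y')}$.
By (\ref{eq:radius}), the absolute values of its terms at radius $r$ have sum at
most $H$.
Jensen's inequality then gives $\E Y^n\le\E(Y-Y')^n\le n!e^Hr^{-n}$ for even
$n\le M$.
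By the Cauchy--Schwarz inequality, $\E|Y|^n\le2\,n!e^Hr^{-n}$ for all $n\le M$.

Let $P$ be the Taylor polynomial of degree $M$ of $\E e^{tY}$.
Then $|P|\le4e^H$ on $|t|\le r/2$.
The function $P(t)P(-t)-e^{K(t)}$ vanishes to order greater than $M$ at zero.
By Schwarz's lemma, its modulus on $|t|\le r/4$ is at most
$17e^{2H}2^{-M}<e^{-H}$.
So $P$ has no zero there, and Carath\'eodory's inequality bounds the $n$th
coefficient of $\log P$ by $2(H+2)(4/r)^n$.

Put $\mu=H/r^3=M^{-1/2+2\tau}$.
For real $|t|\le\mu^{-1/3}\le r/8$ it follows that
\[
|P(\ii t)-e^{-{\rm var}(Y)t^2/2}|\le C\mu|t|^3,\qquad
|\varphi_Y(t)-P(\ii t)|\le2\E|tY|^M/M!\le\mu .
\]
For larger $|t|$, any two characteristic functions differ by at most
$2\le2\mu|t|^3$.
So $\nu(Y)\le C\mu$.
By (\ref{eq:pi}), the same holds for $\omega_k^{1/2}\xi_k/4$, which is a shift of
$(c_*/4)|a_ka'_k|^{1/2}s_k$.
The scaling inequality for $\nu$ gives (\ref{eq:goal}). \bsquare

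\subsubsection*{Proof of Theorem~\ref{thm:test}}
All arguments of $\varphi_{\bfx}$ used by the test satisfy $\|\bft\|_1\le2$.
On this set, clipping at $L=48/D_0$ changes $\varphi_\bfx$ by at most
$2/L=D_0/24$.
Apply the symmetrization and contraction inequalities \cite[Chs.~4, 6]{Ledoux91}
to the $1$-Lipschitz functions $\sin$ and $\cos-1$.
The expected uniform error of the empirical characteristic function of the
clipped data $\tilde\bfx^{(m)}$ is then at most
\[
C\,\E\Bigl\|n^{-1}\sum\nolimits_m\epsilon_m\tilde\bfx^{(m)}\Bigr\|_\infty
\le CL\sqrt{\log(2p)/n},
\]
where the $\epsilon_m$ are independent random signs.
By the bounded differences inequality and (\ref{eq:n}), with probability at least
$1-\alpha$ the total uniform error is at most $D_0/12$.
On this event $\widehat T$ is within $D_0/4$ of its population value for all $i$,
$S$ and $\|\bfd\|_1\le1/\eta$.
We work on this event.

The entry $\theta_h$ is the sum of the weights of the directed paths from $x_h$
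to $x_i$ with no interior vertex in $S$.
The entries of $\I-(\A_{SS})^{-1}$ are the corresponding sums for paths between
members of $S$.
Both facts follow by cutting paths at their visits to $S$.
So $\bth$, $(\A_{SS})^{-1}$ and $\A$ are bounded entrywise by the corresponding
parts of $(\I-|\B|)^{-1}$.
Acyclicity also gives $\bth^T\A_{Si}=0$.

i) We have $\|\bth\|_1\le1/\eta$ and $\widehat T(i,S,\bth)\le D_0/4$.

ii) At $\widehat\bfd$ the population value is below $D_0$.
Consider a unit-variance source with $\nu\ge\gamma$.
Let $a$ be its coefficient in some $x_h$, $h\in S$, and $a'$ its coefficient in
$\hat r=x_i-\widehat\bfd^T\bfx_S$.
Both $x_h$ and $\eta\hat r/2$ have variance at most one.
Theorem~\ref{thm:ds} gives $|a\,\eta a'/2|<\eta^{10}$, and so
\begin{equation}\label{eq:product}
|aa'|\le\eta^8 .
\end{equation}
The coefficients of $\bfe_S$ in $\hat r$ are the entries of
$(\bth-\widehat\bfd)^T\A_{SS}$, and $e_h$ has coefficient one in $x_h$.
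By (\ref{eq:product}) and ${\rm sd}(e_h)\ge\eta$, these entries are at most
$\eta^6$ in absolute value.
Multiplying by $(\A_{SS})^{-1}$ gives $\|\bth-\widehat\bfd\|_\infty\le\eta^5$.
The coefficient of $e_i$ in $\hat r$ is therefore
$1+(\bth-\widehat\bfd)^T\A_{Si}\ge1-\eta^4\ge1/2$.
Applying (\ref{eq:product}) to $e_i$ gives $|A_{hi}|\le2\eta^6\le\eta^5$.
\bsquare

\subsubsection*{Proof of Theorem~\ref{thm:alg}}
We work on the event of the preceding proof.

i) Each reported order is witnessed by an accepted pair $(i,S)$ with $h\in S$.

ii) Let $f_l$ be a confounder as in the definition of separation.
Its coefficients in $\bfx$ have absolute sum at most $\eta^{-2}$.
So, for an accepted pair $(i,S)$, its coefficients in $\hat r$ and in
$x_i-\bth^T\bfx_S$ differ by at most $\eta^3$.
As $\eta^2(\eta^2-\eta^3)>\eta^8$, (\ref{eq:product}) implies:
\begin{itemize}
\item[($*$)] If $(i,S)$ is accepted, then $f_l$ cannot have coefficients of
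absolute value at least $\eta^2$ both in $x_i-\bth^T\bfx_S$ and in some $x_h$,
$h\in S$.
\end{itemize}

Consider Step~2.
By induction, $K_{head}$ contains the parents of its members, and these members
have no latent parents.
Let $S=K_{head}\cup\{j\}$ and $S^c=U\setminus S$.
If $x_j$ has the stated property, then $\bfx_S$ is a function of $\bfe_S$, which
does not occur in any $x_i-\bth^T\bfx_S$.
So $j$ is admissible.

Conversely, let $j$ be admissible.
If $x_j$ had parents in $S^c$, the last of them in a causal ordering, say $x_i$,
would have $|A_{ji}|=|b_{ji}|\ge\eta$.
This contradicts Theorem~\ref{thm:test}~ii).
So $S$ contains the parents of its members, and the residuals
$r_i=x_i-\bth(i,S)^T\bfx_S$, $i\in S^c$, satisfy
\[
(\I-\B_{S^cS^c})\,{\bf r}=\bLambda_{S^c}\bff+\bfe_{S^c}.
\]
Suppose that $x_j$ is confounded, and take $f_l$ from the definition of
separation.
Its coefficient in $x_j$ is $\lambda_{jl}$, and $|\lambda_{il}|\ge\eta$ for some
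$i\in S^c$.
The row sums of $\I+|\B|$ are at most $1/\eta$, so its coefficient in one of the
residuals has absolute value at least $\eta^2$.
This contradicts ($*$).

Consider Step~3.
By induction, $K_{tail}$ contains the children of its members, and these members
have no latent parents.
Let $S=U\setminus(K_{tail}\cup\{j\})$.
It contains all parents of $x_j$, so
$x_j-\bth^T\bfx_S=e_j+\sum_l\lambda_{jl}f_l$.
If $x_j$ has the stated property, this equals $e_j$ and is independent of
$\bfx_S$.
So $j$ is admissible.

Conversely, let $j$ be admissible.
If $x_j$ had children in $S$, the first of them, say $x_h$, would have
$|A_{hj}|=|b_{hj}|\ge\eta$, which is impossible.
So $S$ contains the parents of its members, and
$(\I-\B_{SS})\bfx_S=\bLambda_S\bff+\bfe_S$.
If $x_j$ were confounded, the same row sum bound would give $f_l$ a coefficient
of absolute value at least $\eta^2$ in some $x_h$, $h\in S$.
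Since $|\lambda_{jl}|\ge\eta$, this contradicts ($*$). \bsquare

\subsubsection*{Proof of Theorem~\ref{thm:low}}
i) We first construct signed densities for which the two models coincide.
The Airy function is positive on $[0,\infty)$, is bounded by one in absolute
value, and satisfies $\int e^{zx}{\rm Ai}(x)\,dx=e^{z^3/3}$ for $\re z>0$
\cite{DLMF}.
For small $\kappa>0$ define $\lambda$ by $2\lambda^3=\kappa^{-2}$.
Let $G_\kappa$ be the image of the signed density
$e^{\lambda x-\lambda^3/3}{\rm Ai}(x)$ under
$x\mapsto(x-\lambda^2)/\sqrt{2\lambda}$, and let $G_{-\kappa}$ be its reflection.
For either sign of $\kappa$, the Fourier transform of $G_\kappa$ is
\[
\phi_\kappa(t)=\exp(-t^2/2-\ii\kappa t^3/6).
\]
Assign to $s_1,\dots,s_5$ the parameters
$500\gamma\cdot(-1,\,1,\,-3,\,3,\,\frac34)$.
We have the identities
\begin{align*}
u^2+(u+v)^2&=(u+\tfrac v3)^2+(u+\tfrac{2v}3)^2+(\tfrac{2v}3)^2,\\
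-u^3+(u+v)^3&=-3(u+\tfrac v3)^3+3(u+\tfrac{2v}3)^3+\tfrac34(\tfrac{2v}3)^3 .
\end{align*}
They show that the two signed laws of $2\bfx$ have the same Fourier transform.
Hence these laws are equal.

ii) We now pass to probability densities.
Delete from $G_\kappa$ the part coming from $x<0$, normalize, and center.
Since $\lambda^3/3=1/(6\kappa^2)$, the deleted part has absolute moments of orders
$0$, $1$ and $2$ of size $O(e^{-1/(7\kappa^2)})$.
The mass, mean and variance therefore change by amounts of this order.
By Plancherel's theorem, $(1+|x|)G'_\kappa(x)$ is bounded in $L^2$ uniformly for
$|\kappa|\le1$, so $G_\kappa'$ is bounded in $L^1$.
Hence the centered probability density is within $O(e^{-1/(7\kappa^2)})$ of
$G_\kappa$ in $L^1$.
Give the $s_k$ these densities.
By i), the laws of one observation in the two models are within
$\exp(-c\gamma^{-2})$ in total variation.
The laws of $n$ observations are within $n\exp(-c\gamma^{-2})$, which gives the
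bound on the error probabilities.

iii) It remains to check the assumptions.
For Gaussian $g$, the number $\varphi_g(2)\overline{\varphi_g(1)}^{\,2}$ is real,
whereas $\phi_\kappa(2)\overline{\phi_\kappa(1)}^{\,2}=e^{-3-\ii\kappa}$.
The weights $1+|t|^3$ at $t=2$ and $t=1$ are $9$ and $2$.
So a source with parameter $\kappa$ satisfies
$13\nu(s_k)\ge e^{-3}|\sin\kappa|-O(e^{-1/(7\kappa^2)})$.
As $|\kappa|\ge375\gamma$ and ${\rm var}(s_k)\to1$, every standardized source has
$\nu\ge\gamma$ for small $\gamma$.
Condition (A2) and separation with $\eta=1/10$ can be read off from the
coefficients of the two models. \bsquare

\end{document}
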